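# Sharp Concentration of γ₂ and Its Limit Law for Random Square Sign Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linial, Mendelson, Schechtman and Shraibman proved that the factorization norm $\gamma_2$ of a random sign matrix is concentrated in an interval of constant length, and asked about its distribution. We show that even $\gamma_2^2$ is concentrated in such an interval, for every random matrix with independent entries in $[-1,1]$. For uniformly random $n\times n$ sign matrices this gains a factor of order $\sqrt n$. We prove that in this case nothing more can be gained: $\gamma_2^2-64n/(9\pi^2)$ converges in law to a nondegenerate Gaussian, whose mean and variance we compute.

## 1. Introduction

How accurately can the complexity of a random object be predicted? A counting argument often gives its order of magnitude, and concentration of measure confines it to a short interval. Neither tool tells us whether that interval has the right length. This is especially hard to decide when the complexity is the value of an optimization problem, since the optimal solution moves with the random input.

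We answer the question for square sign matrices and the complexity measure

$$\gamma_2(A)=\min_{A=YZ}\ \max_{i,j}\|y_i\|\,\|z_j\|,$$

where $y_i$ are the rows of $Y$ and $z_j$ are the columns of $Z$.

Let $A$ be a uniformly random $m\times n$ sign matrix, $m\ge n$. Linial, Mendelson, Schechtman and Shraibman [9, Section 5] showed that the median $m_\gamma$ of $\gamma_2(A)$ has order $\sqrt n$, and that

$$\Pr\big(|\gamma_2(A)-m_\gamma|\ge c\big)\le 4e^{-c^2/16}.\tag{1}$$

They also proved a one-sided estimate on a finer scale. It is centered at $m_M=mn/M$, where $M$ is the median of the dual norm $\gamma_2^*$. They asked for the distribution of $\gamma_2$, and for the locations of $m_\gamma$, $m_M$ and the median $m_{tr}$ of the normalized trace norm $\|A\|_{tr}/\sqrt{mn}$.

Our first result is that (1) remains true, up to the constant, with $\gamma_2^2$ in place of $\gamma_2$. The reason is a deterministic inequality involving the Hilbert–Schmidt norm.

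**Theorem 1.1.** *If $A$ and $B$ are $m\times n$ matrices with entries in $[-1,1]$, then*

$$|\gamma_2^2(A)-\gamma_2^2(B)|\le 2\|A-B\|_{HS}.$$

*If $A$ is a random matrix with independent entries in $[-1,1]$, and $m_\gamma$ is a median of $\gamma_2(A)$, then for every $t>0$*

$$\Pr\big(|\gamma_2^2(A)-m_\gamma^2|\ge t\big)\le 4e^{-t^2/64}.$$

Our main result identifies the limit law in the square case, and so supplies a matching lower bound. We write $\Rightarrow$ for convergence in law, and $\mathcal N(a,s^2)$ for the Gaussian with mean $a$ and variance $s^2$.

**Theorem 1.2.** *Let $A$ be a uniformly random $n\times n$ sign matrix. As $n\to\infty$,*

$$\sqrt n\Big(\gamma_2(A)-\frac{\|A\|_{tr}}{n}\Big)\longrightarrow \frac{15\pi}{16}-\frac{136}{15\pi}=0.0592\ldots\tag{2}$$

*in probability, and*

$$\sqrt n\Big(\gamma_2(A)-\frac{8\sqrt n}{3\pi}\Big)\Rightarrow \mathcal N\Big(\frac12+\frac{15\pi}{16}-\frac{158}{15\pi},\ \frac{4}{9\pi^2}\Big).\tag{3}$$

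*Equivalently,*

$$\gamma_2^2(A)-\frac{64\,n}{9\pi^2}\Rightarrow \mathcal N\Big(5+\frac{8}{3\pi}-\frac{2528}{45\pi^2},\ \Big(\frac{32}{9\pi^2}\Big)^2\Big).$$

The last Gaussian has mean $0.1568\ldots$ and standard deviation $0.3602\ldots$. For uniformly random sign matrices, the two theorems have the following consequences.

- For all $m\ge n$, the right side of (1) can be replaced by $4e^{-c^2m_\gamma^2/64}=4e^{-\Omega(c^2n)}$. Indeed, $|\gamma_2^2-m_\gamma^2|\ge m_\gamma|\gamma_2-m_\gamma|$.

- For $m=n$, the scale $n^{-1/2}$ and the Gaussian decay on that scale are optimal. By (3), for any centers $z_n$ and any fixed $t>0$,
$$\liminf_{n\to\infty}\Pr\big(|\gamma_2(A)-z_n|\ge t/\sqrt n\big)\ge \Pr\big(|\mathcal N(0,1)|\ge 3\pi t/2\big).$$

- For $m=n$, the medians are
$$m_\gamma=\frac{8\sqrt n}{3\pi}+\frac{0.0923\ldots+o(1)}{\sqrt n},\qquad m_{tr}=\frac{8\sqrt n}{3\pi}+\frac{0.0331\ldots+o(1)}{\sqrt n}.$$

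The closest later work is that of González-Guillén, Lancien, Palazuelos and Villanueva [6]. They proved that $\gamma_2(T)=(1+o(1))\|T\|_{tr}/n$ for bi-orthogonally invariant random matrices with a sufficiently flat spectrum. This gives the leading constant $8/(3\pi)$ for Gaussian matrices. Theorem 1.2 requires the same comparison with relative error $o(1/n)$, and without invariance. At that precision the two norms differ, as (2) shows.

More is known about the dual norm. Ambainis et al. [1] proved that $\gamma_2^*(A)=(2+o(1))n^{3/2}$ for almost all $n\times n$ sign matrices. Thus $m_M=(\frac12+o(1))\sqrt n$, a constant factor below $m_\gamma$. For the symmetric analogue of $\gamma_2^*$ with orthogonally invariant input, the first correction is determined in [14]. We know of no earlier determination of the order of the fluctuations of $\gamma_2$.

Both proofs view $\gamma_2$ as a maximum of trace norms over weights on the rows and columns. In Section 3 we show that the optimal weights are always spread out, which gives Theorem 1.1. In Section 4 we expand the weighted trace norm around the uniform weights. This reduces Theorem 1.2 to statements about its value, gradient and Hessian, which we prove in Sections 5 and 6.

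## 2. Definitions and Background

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The entrywise product $B\circ B'$ satisfies $\|B\circ B'\|\le\|B\|\|B'\|$. The letter $C$ denotes absolute constants, and $C_p$ constants that depend only on $p$.

### 2.1. γ₂ and weighted trace norms

Let $D_x$ be the diagonal matrix with diagonal $x$. For nonnegative vectors $p,q$ put

$$F_A(p,q)=\|D_p^{1/2}AD_q^{1/2}\|_{tr}.$$

**Theorem 2.1** (see [8]). *For every real matrix $A$, $\gamma_2(A)$ is the maximum of $F_A(p,q)$ over probability vectors $p,q$.*

Recall that $\|M\|_{tr}=\min_{M=YZ}\frac12(\|Y\|_{HS}^2+\|Z\|_{HS}^2)$. For positive weights this gives

$$F_A(p,q)=\min_{A=YZ}\tfrac12\Big(\sum_i p_i\|y_i\|^2+\sum_j q_j\|z_j\|^2\Big).$$

Hence $F_A$ is jointly concave in $(p,q)$. By continuity this holds for all nonnegative weights.

### 2.2. Probabilistic tools

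**Theorem 2.2** (Talagrand [12]; see [7, Chapter 4]). *Let $f$ be convex and $L$-Lipschitz on $[-1,1]^d$. Under any product measure, $f$ deviates from its median by at least $t$ with probability at most $4e^{-t^2/(16L^2)}$.*

We use two standard moment inequalities, valid for $p\ge2$ (see [3]). If $a$ is a uniformly random sign vector and $M$ is real symmetric, then

$$\mathbb E(a^tMa-\operatorname{tr}M)^2=2\sum_{k\ne l}M_{kl}^2,\qquad \|a^tMa-\operatorname{tr}M\|_{L^p}\le C_p\|M\|_{HS}.\tag{4}$$

For martingale differences $d_k$, Burkholder's inequality gives $\|\sum d_k\|_{L^p}^2\le C_p\sum\|d_k\|_{L^p}^2$.

### 2.3. The spectrum of a random sign matrix

Here and in Sections 4–6, $A$ is a uniformly random $n\times n$ sign matrix, and

$$X=A/\sqrt n,\qquad H=\begin{pmatrix}0&X\\X^t&0\end{pmatrix}.$$

With probability tending to one, $\|H\|\le3$. The empirical eigenvalue distribution of $H$ converges in probability to the semicircle law $\sigma$ on $[-2,2]$. Both facts are classical [3].

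We also need the central limit theorem of Bai and Silverstein [2], as extended to general fourth moments by Pan and Zhou [10]. The form below is [13, Appendix A], specialized to real entries, aspect ratio $1$ and fourth cumulant $-2$.

**Theorem 2.3.** *Let $\phi$ be real on $[0,4]$ and analytic in a neighborhood of that interval. Write $\phi(2+2\cos t)=c_0+2\sum_{k\ge1}c_k\cos kt$. Then*

$$\operatorname{tr}\phi(XX^t)-n\int\phi(x^2)\,d\sigma(x)\Rightarrow \mathcal N\Big(\frac{\phi(0)+\phi(4)}4-\frac{c_0}2-2c_2,\ \ 2\sum_{k\ge2}kc_k^2\Big).$$

The theorem does not cover the trace norm, since $\sqrt x$ is singular at $0$.

The Chebyshev polynomials $U_0=1$, $U_1=x$, $U_{k+1}=xU_k-U_{k-1}$ form an orthonormal basis of $L^2(\sigma)$. For $\eta>0$ define $\mu=\mu(\eta)\in(0,1)$ by

$$\eta=\mu^{-1}-\mu.$$

Substitute $z=i\mu$ in $\sum z^kU_k(x)=(1-xz+z^2)^{-1}$ and take real parts. For $|x|\le2$ this gives

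$$\frac{\eta^2}{x^2+\eta^2}=(1-\mu^2)\sum_{k\ge0}(-\mu^2)^kU_{2k}(x).\tag{5}$$

In particular, the left side has $\sigma$-mean $1-\mu^2=\eta\mu$. Since $|d\eta/d\mu|=1+\mu^{-2}$,

$$\int_0^\infty\mu^2\,d\eta=\frac43,\qquad\int_0^\infty\mu^4\,d\eta=\frac8{15}.\tag{6}$$

## 3. Concentration of Measure

The proof of (1) in [9] uses a dual certificate for $\gamma_2$ whose Hilbert–Schmidt norm is at most $1$. We show that there is a much shorter one.

**Lemma 3.1.** *Let $A\neq0$ have entries in $[-1,1]$, and put $\gamma=\gamma_2(A)$. There is a matrix $W$ such that $\langle W,A\rangle=\gamma$, $\langle W,B\rangle\le\gamma_2(B)$ for all $B$, and*

$$\|W\|_{HS}\le1/\gamma.$$

**Proof.** Take optimal $p,q$ in Theorem 2.1, and put $x_i=\sqrt{p_i}$ and $y_j=\sqrt{q_j}$. By the duality of the trace and operator norms, there is a matrix $V$ with $\|V\|\le1$ and

$$\gamma=\langle V,D_xAD_y\rangle=x^t(A\circ V)y.$$

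Set $W=D_xVD_y$. Then $\langle W,A\rangle=\gamma$, and $\langle W,B\rangle\le\|D_xBD_y\|_{tr}\le\gamma_2(B)$.

Every unit vector $x'$ satisfies $x'^t(A\circ V)y\le\|D_{x'}AD_y\|_{tr}\le\gamma$, with equality at $x'=x$. Therefore $(A\circ V)y=\gamma x$. The rows and columns of $V$ have length at most $1$, so

$$\gamma x_i=\sum_jA_{ij}V_{ij}y_j\le\sum_j|V_{ij}|y_j\le1.$$

Thus no weight $p_i$ exceeds $\gamma^{-2}$, and

$$\|W\|_{HS}^2=\sum_{i,j}p_iq_jV_{ij}^2\le\gamma^{-2}\sum_jq_j\sum_iV_{ij}^2\le\gamma^{-2}.\qquad\blacksquare$$

**Proof of Theorem 1.1.** We may assume that $\gamma=\gamma_2(A)>\gamma_2(B)$. By the lemma,

$$\gamma^2-\gamma_2^2(B)\le2\gamma\big(\gamma-\gamma_2(B)\big)\le2\gamma\langle W,A-B\rangle\le2\|A-B\|_{HS}.$$

The square of a norm is convex, so Theorem 2.2 applies with $L=2$. ∎

**Remark 3.2.** The constant $2$ is best possible: take a Hadamard matrix $A$ and $B=(1-\varepsilon)A$. For $B=0$ and $A$ with $s$ nonzero entries, the inequality recovers the known bound $\gamma_2(A)=O(s^{1/4})$, which follows from [5].

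## 4. γ₂ and the Trace Norm

Regard a pair of weight vectors as one vector in $\mathbb R^{2n}$, and write $F=F_X$. Let $\mathcal V\subset\mathbb R^{2n}$ consist of the vectors whose two halves each sum to zero. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. By Theorem 2.1,

$$\sqrt n\,\gamma_2(A)=\max\{F(\mathbf 1+h):\ h\in\mathcal V,\ \mathbf 1+h\ge0\},\qquad F(\mathbf 1)=\|X\|_{tr}.\tag{7}$$

### 4.1. A second order expansion

The trace norm is not smooth near singular matrices. As a function of the weights, however, it has an expansion whose error does not depend on the small singular values. We obtain it from an integral formula of the kind introduced by Coulson [4] for the energy of a graph. Define

$$T_\eta=H(H-i\eta)^{-1},\qquad g_k=\frac1\pi\int_0^\infty\operatorname{Re}(T_\eta)_{kk}\,d\eta,\qquad K=\frac1\pi\int_0^\infty\operatorname{Re}(T_\eta\circ T_\eta)\,d\eta.$$

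**Lemma 4.1.** *If $\|H\|\le3$ and $\|h\|_\infty\le1/2$, then*

$$\Big|F(\mathbf 1+h)-F(\mathbf 1)-\langle g,h\rangle+\tfrac12h^tKh\Big|\le\sum_k|h_k|^3.$$

**Proof.** Put $D=D_h$. Let $s_1,\dots,s_n$ be the singular values whose sum is $F(\mathbf 1+h)$. The matrix $(I+D)H$ is similar to $(I+D)^{1/2}H(I+D)^{1/2}$, whose eigenvalues are $\pm s_j$. Hence

$$\prod_j(s_j^2+\eta^2)=|\det((I+D)H-i\eta)|=|\det(I+DT_\eta)|\cdot|\det(H-i\eta)|.$$

For $s\ge0$ we have $s=\frac1\pi\int_0^\infty\log(1+s^2/\eta^2)\,d\eta$. Therefore

$$F(\mathbf 1+h)-F(\mathbf 1)=\frac1\pi\int_0^\infty\log|\det(I+DT_\eta)|\,d\eta.$$

Since $\|T_\eta\|\le\min(1,3/\eta)$, the integrand equals the convergent series

$$\operatorname{Re}\sum_{r\ge1}\frac{(-1)^{r-1}}r\operatorname{tr}\big[(DT_\eta)^r\big].$$

The matrix $T_\eta$ equals its transpose, so the first two terms contribute $\langle g,h\rangle-\frac12h^tKh$. Hölder's inequality for Schatten norms gives $|\operatorname{tr}[(DT_\eta)^r]|\le\|T_\eta\|^r\sum_k|h_k|^r$. The remaining terms therefore contribute at most

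$$\frac{2}{3\pi}\int_0^\infty\min(1,3/\eta)^3\,d\eta\cdot\sum_k|h_k|^3=\frac3\pi\sum_k|h_k|^3.\qquad\blacksquare$$

### 4.2. Optimizing the weights

The next three propositions describe the coefficients of the expansion. Put

$$\alpha=\frac8{15\pi},\qquad\beta=1-\frac{2176}{225\pi^2}.$$

**Proposition 4.2.** $\displaystyle\ \|X\|_{tr}-\frac{8n}{3\pi}\Rightarrow\mathcal N\Big(\frac12-\frac{22}{15\pi},\ \frac4{9\pi^2}\Big)$.

**Proposition 4.3.** *In probability, $\|\Pi g\|^2\to\beta$ and $\|\Pi g\|_\infty\to0$.*

**Proposition 4.4.** *In probability, $\|\Pi K\Pi-\alpha\Pi\|\to0$.*

**Proof of Theorem 1.2, assuming the propositions.** Let $h^*=\Pi g/\alpha$. Consider the ball of vectors $h=h^*+d$ with $d\in\mathcal V$ and $\|d\|\le\alpha/16$. With probability tending to one, Lemma 4.1 applies on the whole ball. Below, $o(1)$ denotes errors that tend to zero in probability, uniformly on the ball.

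By Propositions 4.3 and 4.4,

$$\langle g,h\rangle-\tfrac12h^tKh=\frac\beta{2\alpha}-\frac\alpha2\|d\|^2+o(1),$$

and

$$\sum_k|h_k|^3\le4\|h^*\|_\infty\|h^*\|^2+4\|d\|^3\le\frac\alpha4\|d\|^2+o(1).$$

Consequently

$$F(\mathbf 1+h)-F(\mathbf 1)\le\frac\beta{2\alpha}-\frac\alpha4\|d\|^2+o(1),$$

while at $d=0$ the left side equals $\beta/(2\alpha)+o(1)$.

So with probability tending to one, the value at the center exceeds every value on the boundary of the ball. By concavity, the maximum in (7) is then attained inside the ball. It follows that

$$\sqrt n\,\gamma_2(A)-\|X\|_{tr}\to\frac\beta{2\alpha}=\frac{15\pi}{16}-\frac{136}{15\pi}$$

in probability. This is (2), and Proposition 4.2 now gives (3). Finally, if $Z_n$ is the left side of (3), then

$$\gamma_2^2(A)=\frac{64n}{9\pi^2}+\frac{16}{3\pi}Z_n+\frac{Z_n^2}{n}.\qquad\blacksquare$$

## 5. The Trace Norm and the Gradient

### 5.1. A resolvent estimate

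Fix $\eta>0$. Let $a^t$ be the first row of $A$, and let $X'$ be $X$ with that row deleted. Define the $n\times n$ matrices

$$R=\eta^2(XX^t+\eta^2)^{-1},\qquad S=\eta^2(X'^tX'+\eta^2)^{-1},$$

and put

$$N=\operatorname{tr}R,\qquad N'=\operatorname{tr}S,\qquad\xi=a^tSa-N',\qquad v=n\eta^2+a^tSa.$$

The eigenvalues of $S$ lie in $[0,1]$, and one of them equals $1$ because $X'$ has a nontrivial kernel. Thus $N'\ge1$ and $\|S^2\|_{HS}\le\|S\|_{HS}\le\sqrt{N'}$. The Schur complement and Sherman–Morrison formulas give

$$R_{11}=\frac{n\eta^2}v,\qquad\eta^2(X^tX+\eta^2)^{-1}=S-\frac{Saa^tS}v.\tag{8}$$

Since $X$ is square, taking traces yields $N=N'-u/v$, where $u=a^tS^2a\in[0,v]$. In particular $N\le N'\le N+1$.

We need error bounds that are integrable at $\eta=0$ and lose no factor growing with $n$.

**Lemma 5.1.** *Let $n$ be sufficiently large, let $\eta\ge n^{-3/5}$, and put $\Delta=1+\eta^{-1/2}$. Then*

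$$\|N-n\eta\mu\|_{L^2}\le C\Delta,\qquad\Big\|R_{11}-\eta\mu+\frac{\mu^2}n\xi\Big\|_{L^2}\le\frac{C\mu^2\Delta}n.$$

**Proof.** *Step 1: fluctuations of $N$.* We apply the martingale method to $N^{3/2}$. Condition on $X'$. The conditional means of $u$ and $v$ are $u_1=\operatorname{tr}S^2$ and $v_1=n\eta^2+N'$. Since $0\le u/v\le1$,

$$\Big|\frac uv-\frac{u_1}{v_1}\Big|\le\frac{|u-u_1|+|v-v_1|}{v_1}.$$

By (4), the right side has conditional $L^p$ norm at most $C_p/\sqrt{N'}$. Both $N$ and $N_1:=N'-u_1/v_1$ lie in $[0,N']$, where the function $x^{3/2}$ has slope at most $\frac32\sqrt{N'}$. Hence

$$\|N^{3/2}-N_1^{3/2}\|_{L^p}\le C_p.$$

The variable $N_1$ does not depend on the first row, and the same argument applies to every row. So the row exposure martingale of $N^{3/2}$ has differences of $L^p$ norm at most $C_p$. By Burkholder's inequality, $\|N^{3/2}-\mathbb EN^{3/2}\|_{L^p}\le C_p\sqrt n$.

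Let $z=(\mathbb EN^{3/2})^{2/3}\ge\mathbb EN$. Since $|N-z|\le z^{-1/2}|N^{3/2}-z^{3/2}|$, we obtain

$$\|N-\mathbb EN\|_{L^p}\le2\|N-z\|_{L^p}\le C_p\sqrt{n/\mathbb EN}.\tag{9}$$

*Step 2: an equation for the mean.* Put

$$\bar v=\mathbb Ev=n\eta^2+\mathbb EN',\qquad v_0=n\eta/\mu=n\eta^2+n\eta\mu.$$

For every $w>0$,

$$\frac1v=\frac1w-\frac{v-w}{w^2}+\frac{(v-w)^2}{w^2v}.\tag{10}$$

The function $\varphi(x)=x-n\eta^2-n^2\eta^2/x$ has derivative at least $1$ on $(0,\infty)$ and vanishes at $v_0$. By symmetry and (8), $\mathbb EN=n^2\eta^2\,\mathbb E(1/v)$. Using (10) with $w=\bar v$, we get

$$\varphi(\bar v)=\mathbb E(N'-N)+\frac{n^2\eta^2}{\bar v^2}\,\mathbb E\frac{(v-\bar v)^2}v\ \ge0.$$

Therefore $\bar v\ge v_0\ge n\eta$, and

$$0\le\mathbb EN'-n\eta\mu=\bar v-v_0\le1+\mathbb E\frac{(v-\bar v)^2}v.\tag{11}$$

*Step 3: the error term.* Since $\eta\mu\ge\frac12\min(\eta,1)$, the left inequality in (11) gives $\mathbb EN\ge\frac n3\min(\eta,1)$ for large $n$. By (9),

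$$\|N'-\mathbb EN'\|_{L^p}\le C_p\Delta.\tag{12}$$

We have $\Delta\le2n^{3/10}$ and $\bar v\ge n^{2/5}$. Hence $\|N'\|_{L^p}\le C_p\bar v$, and (4) gives $\|\xi\|_{L^p}\le C_p\sqrt{\bar v}$. Thus

$$\|v-\bar v\|_{L^p}\le C_p(\sqrt{\bar v}+\Delta)\le C_pn^{-1/10}\bar v.$$

It follows that $\Pr(v<\bar v/2)\le C_pn^{-p/10}$ for every $p$. Also, $\bar v/v\le1+\eta^{-2}\le2n^{6/5}$ always. Together these give $\|\bar v/v\|_{L^4}\le C$. By Hölder's inequality,

$$\Big\|\frac{(v-\bar v)^2}v\Big\|_{L^2}\le\|v-\bar v\|_{L^8}^2\,\|1/v\|_{L^4}\le C\,\frac{\bar v+\Delta^2}{\bar v}\le C\Delta.\tag{13}$$

Now (11) gives $\bar v-v_0\le C\Delta$. With (12), this proves the first assertion, for $N'$ as well as for $N$.

For the second assertion, use (8) and (10) with $w=v_0$:

$$R_{11}-\eta\mu+\frac{\mu^2}n\xi=\frac{\mu^2}n\Big(n\eta\mu-N'+\frac{(v-v_0)^2}v\Big).$$

The last fraction is at most $2(v-\bar v)^2/v+2(\bar v-v_0)\bar v/v$. By the bounds just proved, its $L^2$ norm is at most $C\Delta$. ∎

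### 5.2. The trace norm

**Proof of Proposition 4.2.** For $s\ge0$ we have $s=\frac2\pi\int_0^\infty s^2/(s^2+\eta^2)\,d\eta$. With (6), this gives

$$\|X\|_{tr}-\frac{8n}{3\pi}=\frac2\pi\int_0^\infty(n\eta\mu-N)\,d\eta.$$

Fix $\delta\in(0,1)$, and split the integral at $\eta_0=n^{-3/5}$ and at $\delta$.

Both $N$ and $n\eta\mu$ increase with $\eta$. By Lemma 5.1, their means at $\eta_0$ are $O(n^{2/5})$. So the integral over $[0,\eta_0]$ has $L^1$ norm $O(n^{-1/5})$. By the same lemma, the integral over $[\eta_0,\delta]$ has $L^1$ norm at most $C\sqrt\delta$.

The remaining part is the statistic of Theorem 2.3 for

$$\phi_\delta(x)=\frac2\pi\int_\delta^\infty\frac x{x+\eta^2}\,d\eta,$$

which is analytic off $(-\infty,-\delta^2]$. It therefore converges to a Gaussian. Since the discarded part is at most $C\sqrt\delta+o(1)$ in $L^1$, it suffices to find the limits of this Gaussian's mean and variance as $\delta\to0$.

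Use (5) and the identity $U_{2k}(2\cos\frac t2)=1+2\sum_{j=1}^k\cos jt$. For $k\ge1$, the $k$-th coefficient of $\phi_\delta$ is

$$(-1)^{k+1}\frac2\pi\int_\delta^\infty\frac{1-\mu^2}{1+\mu^2}\,\mu^{2k}\,d\eta=(-1)^{k+1}\frac2\pi\int_0^{\mu(\delta)}(1-\mu^2)\mu^{2k-2}\,d\mu.$$

As $\delta\to0$, its absolute value increases to $4/(\pi(4k^2-1))$. Moreover $\phi_\delta\to\sqrt x$ uniformly on $[0,4]$, so $c_0\to4/\pi$. The mean therefore tends to

$$\frac12-\frac2\pi+\frac8{15\pi}=\frac12-\frac{22}{15\pi}.$$

By monotone convergence, the variance tends to

$$\frac{32}{\pi^2}\sum_{k\ge2}\frac k{(4k^2-1)^2}=\frac4{\pi^2}\sum_{k\ge2}\Big(\frac1{(2k-1)^2}-\frac1{(2k+1)^2}\Big)=\frac4{9\pi^2}.\qquad\blacksquare$$

### 5.3. The gradient

Define the continuous even function

$$\psi(x)=\frac1\pi\int_0^\infty\mu^2\,\frac{\eta^2}{x^2+\eta^2}\,d\eta.$$

By (6), $0\le\psi<1$. By (5), its coefficient on $U_{2k}$ is $\frac{(-1)^k}\pi\int_0^1(1-\mu^4)\mu^{2k}\,d\mu$. Hence its variance under $\sigma$ is

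$$\operatorname{Var}_\sigma\psi=\frac1{\pi^2}\sum_{k\ge1}\Big(\frac1{2k+1}-\frac1{2k+5}\Big)^2=\frac1{\pi^2}\Big(\frac{\pi^2}4-\frac{544}{225}\Big)=\frac\beta4.\tag{14}$$

**Proof of Proposition 4.3.** Let $\Psi=\psi(\sqrt{X^tX})$. Let $\Psi^{(k)}$ and $\Psi^{(12)}$ be the same matrix computed after deleting row $k$, or rows $1$ and $2$, from $X$. Deleting a row produces a rank one correction as in (8), of Hilbert–Schmidt norm at most $1$. Integrating over $\eta$, each deletion changes $\Psi$ by at most $1$ in that norm.

With $a_k^t$ the $k$-th row of $A$, put

$$\zeta_k=n^{-1/2}\big(a_k^t\Psi^{(k)}a_k-\operatorname{tr}\Psi^{(k)}\big),\qquad1\le k\le n.$$

Define $\zeta_{n+1},\dots,\zeta_{2n}$ in the same way from $A^t$.

We have $g_1=\frac1\pi\int_0^\infty(1-R_{11})\,d\eta$. Integrate the second estimate of Lemma 5.1 over $\eta\ge n^{-3/5}$, noting that $\int_0^\infty\mu^2\Delta\,d\eta<\infty$. For smaller $\eta$, use that $R_{11}$, $\eta\mu$ and $|\xi|/n$ are at most $1$. By symmetry, we obtain for every $k$

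$$g_k=\frac4{3\pi}+\frac{\zeta_k}{\sqrt n}+e_k,\qquad\|e_k\|_{L^2}\le Cn^{-3/5}.\tag{15}$$

In particular $\mathbb E\|e\|^2\to0$.

We next prove a law of large numbers for the $\zeta_k$. By (4), $\mathbb E\zeta_k^4\le C$. Define $\zeta_1',\zeta_2'$ like $\zeta_1,\zeta_2$, but using $\Psi^{(12)}$. Again by (4), $\|\zeta_k-\zeta_k'\|_{L^4}\le Cn^{-1/2}$ for $k=1,2$.

Conditioned on rows $3,\dots,n$, the variables $\zeta_1',\zeta_2'$ are independent and centered. Their common variance is at most $2$, and equals

$$\frac2n\sum_{k\ne l}\big(\Psi^{(12)}_{kl}\big)^2=\frac2n\operatorname{tr}\Psi^2-\frac2n\sum_k\Psi_{kk}^2+O(n^{-1/2}).$$

The first term tends to $2\int\psi^2d\sigma$ in probability. For fixed $\eta$, Lemma 5.1 and (4) show that $R_{11}\to\eta\mu$ in $L^2$. Apply this to $A^t$ and integrate against $\mu^2\,d\eta/\pi$. By dominated convergence, $\Psi_{11}\to\int\psi\,d\sigma$ in $L^2$. The diagonal entries of $\Psi$ are identically distributed, so by (14) the conditional variance tends to $\beta/2$ in probability. Therefore

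$$\mathbb E\zeta_1\zeta_2\to0,\qquad\mathbb E\zeta_1^2\to\beta/2,\qquad\mathbb E\zeta_1^2\zeta_2^2\to\beta^2/4.$$

By exchangeability and Chebyshev's inequality, $\frac1n\sum_{k\le n}\zeta_k\to0$ and $\frac1n\sum_{k\le n}\zeta_k^2\to\beta/2$ in probability. The same holds for the second half of $\zeta$. With (15), we conclude that

$$\|\Pi g-\zeta/\sqrt n\|\to0,\qquad\|\zeta/\sqrt n\|^2\to\beta$$

in probability. Finally, $\mathbb E\|\zeta/\sqrt n\|_\infty^4\le n^{-2}\sum_k\mathbb E\zeta_k^4\to0$. ∎

## 6. The Hessian

It remains to show that $K$ is nearly scalar on $\mathcal V$. We prove this for the entrywise square of any continuous function of $H$. The proof uses the correspondence between Chebyshev polynomials and non-backtracking walks, as in Sodin [11].

**Lemma 6.1.** *For every continuous $f:\mathbb R\to\mathbb R$,*

$$\Big\|\Pi\big(f(H)\circ f(H)\big)\Pi-\Big(\int f\,d\sigma\Big)^2\Pi\Big\|\to0\quad\text{in probability}.$$

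**Proof.** By uniform approximation on $[-3,3]$, we may assume that $f=\sum_{r=0}^df_rU_r$. Then $f_0=\int f\,d\sigma$. Implied constants in this proof may depend on $f$.

View $A$ as a signing of the complete bipartite graph $K_{n,n}$. Let $(B_r)_{kl}$ be $n^{-r/2}$ times the sum, over non-backtracking walks of length $r$ from $k$ to $l$, of the product of the signs along the walk. The graph is $n$-regular, so

$$B_1=H,\qquad B_2=H^2-I,\qquad B_{r+1}=HB_r-(1-\tfrac1n)B_{r-1}\quad(r\ge2).$$

Hence $\|B_r-U_r(H)\|=O(1/n)$ for $r\le d$ when $\|H\|\le3$. We may therefore replace $f(H)$ by $f_0I+B$, where $B=\sum_{r=1}^df_rB_r$. With $M=B\circ B$,

$$(f_0I+B)\circ(f_0I+B)=f_0^2I+2f_0(I\circ B)+M.\tag{16}$$

Consider the expectation of a product of $w\le8$ entries of $B$, and call their indices *roots*. It expands as a sum over $w$-tuples of non-backtracking walks. A tuple of total length $L$ contributes $O(n^{-L/2})$ if every edge is traversed an even number of times, and zero otherwise.

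In a contributing tuple, every non-root vertex is visited at least twice. Indeed, a visit uses two different edges, and each must be traversed again. There are $L-w$ interior positions in the walks, so the number $s$ of distinct non-root vertices satisfies

$$2s\le L-w.\tag{17}$$

There are $O(n^s)$ tuples with a given $s$. Thus the expectation is $O(n^{-w/2})$, and the tuples for which (17) is strict contribute $O(n^{-(w+1)/2})$.

Taking $w=4$ gives $\mathbb E\sum_kB_{kk}^4=O(1/n)$, so $\|I\circ B\|\to0$ in probability. Taking $w=2$ shows that the entries of $\mathbb EM$ are $O(1/n)$. By symmetry, $\mathbb EM$ is a matrix that is constant on each of the four blocks, plus a diagonal matrix of norm $O(1/n)$. Hence $\|\Pi(\mathbb EM)\Pi\|=O(1/n)$.

Put $\widetilde M=M-\mathbb EM$. By (16), it now suffices to show that

$$\mathbb E\operatorname{tr}\widetilde M^4=\sum_{k_1,\dots,k_4}\mathbb E\,\widetilde M_{k_1k_2}\widetilde M_{k_2k_3}\widetilde M_{k_3k_4}\widetilde M_{k_4k_1}\to0.$$

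By Hölder's inequality and the case $w=8$, each summand is $O(n^{-4})$. The $O(n^3)$ summands with a repeated index are thus negligible.

Suppose that $k_1,\dots,k_4$ are distinct. The summand expands over four pairs of walks, one pair for each factor. Centering removes every pair whose product of signs is identically $1$. In particular, the two walks in a pair are different.

We claim that (17) is then strict. Suppose that equality holds. Then no root occupies an interior position. Also, every non-root vertex is visited exactly twice, necessarily through the same two edges, and so has degree two in the union of the walks. Each walk is therefore a path between two different roots whose inner vertices are non-roots of degree two. Any other walk that shares an edge with it must be the same path, up to direction. Such a walk exists, because all edge multiplicities are even. The four pairs have different sets of endpoints, so it belongs to the same pair. The two walks of that pair then coincide, a contradiction.

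Each summand with distinct indices is therefore $O(n^{-9/2})$, and $\mathbb E\operatorname{tr}\widetilde M^4=O(n^{-1/2})$. ∎

**Proof of Proposition 4.4.** Write $T_\eta=f(H)+i\tilde f(H)$, where

$$f(x)=\frac{x^2}{x^2+\eta^2},\qquad\tilde f(x)=\frac{\eta x}{x^2+\eta^2}.$$

Their $\sigma$-means are $\mu^2$ and $0$. Since $\operatorname{Re}(T_\eta\circ T_\eta)=f(H)\circ f(H)-\tilde f(H)\circ\tilde f(H)$, Lemma 6.1 gives, for every fixed $\eta$,

$$\big\|\Pi\operatorname{Re}(T_\eta\circ T_\eta)\Pi-\mu^4\Pi\big\|\to0\quad\text{in probability}.$$

On the event $\|H\|\le3$, this norm is at most $\min(1,9/\eta^2)+\mu^4$, which is integrable in $\eta$. Take expectations on that event and apply dominated convergence. The proposition follows, because $\frac1\pi\int_0^\infty\mu^4\,d\eta=\alpha$ by (6). ∎

This completes the proof of Theorem 1.2.

## 7. Other Problems

- Theorem 1.1 holds for matrices of every shape, but we have proved it sharp only for square ones. What is the order of the fluctuations of $\gamma_2^2$ for uniformly random sign matrices when $m/n\to\infty$?
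- Is the square of the margin complexity of a random sign matrix also concentrated in an interval of constant length? Our argument does not apply, since an optimal realization may have large entries.
- Theorem 1.2 concerns deviations of $\gamma_2^2$ of constant size. How far into the tails does the Gaussian approximation extend?
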